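# Machine Learning Debiasing with Misspecified Conditional Moment Restrictions: A Bound for All Estimands and an Application to LATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Conditional Moment Restriction (CMR) fails, debiased inference with learned instruments relies on first steps that converge faster than $n^{-1/4}$. A misspecified model leaves the estimand open, so one may hope that some other estimand is easier. This paper shows that none is. In any CMR whose excluded instrument is needed for identification, every functional that equals the structural parameter on the model has minimax error at least of order $\epsilon^2$, where $\epsilon$ is the error of a black-box first step. If the functional does not depend on how the instrument is coded, its rate under Sobolev smoothness $s<d/4$ is at best $n^{-4s/(4s+d)}$. Both bounds are attained in smooth parametric CMRs. For local average treatment effects (LATE) under weak monotonicity, we also find the exact constant. Over all estimands and estimators, the shortest equal-tailed fixed-length confidence interval is asymptotically the bias-aware two-stage least squares interval for the Angrist–Imbens estimand. Convex weights that depend on the learner or on the sample do not improve the rate.

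**Keywords:** Misspecification; Debiased Inference; Minimax Bounds; Local Treatment Effects.

**JEL classification:** C14; C26; C36.

## 1. Introduction

Conditional Moment Restrictions (CMRs) supply infinitely many instruments, and machine learning is increasingly used to choose among them. If the restrictions hold, a poorly learned instrument costs precision but need not cause bias; see Chen, Chen and Lewis (2020). If they fail, for example because treatment effects are heterogeneous, different instruments identify different numbers. Errors in the learned instrument then move the estimate.

Argañaraz and Escanciano (2024) (AE) characterize the orthogonal and relevant instruments of general CMRs. They select one of these to build the Compliance Machine Learning estimator (CML), and recommend it on three grounds. It is locally robust to the first step, it needs only minimal relevance, and its estimand is the convex average of conditional local average treatment effects (LATEs) of Angrist and Imbens (1995).

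The first property is established under the CMR, while the third matters when the CMR fails. Yu (2026) shows that the moment is not orthogonal to the learned instrument under heterogeneity. He restores standard inference with a corrected score, also obtained by Sithole (2026) for examiner designs. That score requires products of first-step errors to be $o(n^{-1/2})$.

This leaves open whether the rate condition is a defect of one particular estimand. A misspecified model does not dictate an estimand (Andrews, Chen and Tecchio, 2025), and moving to an easier one is an accepted remedy (Crump, Hotz, Imbens and Mitnik, 2009). One could discard units with a weak first stage, reweight the moments, or use only the sign of the first stage, as in Słoczyński (2020) and Carr (2026). We therefore minimize over the estimand as well as the estimator. All we require of an estimand is that it return the structural parameter when the model is correct.

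Our first result covers arbitrary residual functions, infinite dimensional parameters and different conditioning variables. Suppose the parameter cannot be identified without the excluded instrument. Then every estimand has minimax error at least of order $\epsilon^2$, even if a black box supplies the whole density of the data with error $\epsilon$. The bound holds at every sample size.

Our second result replaces the black box by smoothness. Every estimand that is invariant to the coding of the instrument needs $d/4$ derivatives to be estimable at the $\sqrt n$ rate. We match both bounds in smooth parametric CMRs.

We then solve the problem with exact constants in a randomized experiment with weak monotonicity. The smallest half-length of an equal-tailed confidence interval, over all estimands and estimators, is asymptotically

$$
\frac{\epsilon\,\delta}{\mu^2}+\frac{z_\alpha\,\sigma}{\sqrt n}.
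$$

Here $\mu$ is the strength of the learned instruments and $\sigma/\sqrt n$ bounds the standard error. The numbers $\epsilon$ and $\delta$ bound the parts of the first stage and of the effect heterogeneity that the instruments miss. The estimand of CML attains this value. So the choice made by AE is minimax optimal, and the product rate condition is necessary for any other choice too.

Our lower bounds differ from earlier ones in holding for all estimands at once. The black-box, or structure-agnostic, framework is due to Balakrishnan, Kennedy and Wasserman (2023), and Jin and Syrgkanis (2025) treat a large class of functionals within it. The threshold $d/4$ is classical for quadratic and related functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins, Tchetgen Tchetgen, Li and van der Vaart, 2009). These papers start from a given functional and exploit its second-order expansion. Our functional is unknown outside the model and need not be continuous.

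We instead join two correctly specified distributions by a chain of misspecified ones, in which neighbors cannot be told apart. Any estimand must move along the chain, and so it must move across some link. This is the hybrid argument of cryptography (Goldwasser and Micali, 1984). The individual links use random perturbations on fine cells, as in the papers above and in Robins and Ritov (1997). Adding worst-case bias to a normal quantile follows Donoho (1994) and Armstrong and Kolesár (2021), who take the target as given.

Section 2 describes the setting and Section 3 gives the general results. Section 4 treats LATE, Section 5 presents the estimator that attains the bound, and Section 6 concludes. Proofs are in the Appendix.

**Notation:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$ unless a measure is indicated, and $H^s$ is the $L^2$ Sobolev space of order $s$. We write $P^n$ for the law of an i.i.d. sample and $\mathrm{TV}$ for total variation distance. The standard normal cdf is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

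## 2. General Setting

We observe $n$ independent copies of $(V,Z)$, where $Z\in[0,1]^d$ is an excluded instrument and $V$ collects all other variables. The model is

$$
\mathcal P=\{P:\ \mathbb E_P[\rho_j(V,\lambda)\mid W_j]=0\ \text{a.s. for } j=1,\dots,J,\ \text{for some }\lambda\in\Lambda\}. \tag{2.1}
$$

Each $W_j$ is either $X_j$ or $(X_j,Z)$, where $X_j$ is a possibly constant function of $V$. The set $\Lambda$ is arbitrary, and the residuals need only be integrable at a solution. The parameter of interest is a real number $\psi(\lambda)$. A distribution $P\in\mathcal P$ *identifies* $\psi$ if all solutions $\lambda$ give the same value.

Let $\mathcal Q$ be a set of distributions, not necessarily contained in $\mathcal P$. An **estimand** is any map $T:\mathcal Q\to\mathbb R$ that equals the identified value of $\psi$ at every $P\in\mathcal Q\cap\mathcal P$ that identifies it. Elsewhere $T$ is unrestricted, and it may change with $n$.

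An estimand is **invariant** if it depends on $P$ only through the distribution of the conditional law $P(V\in\cdot\mid Z)$. Recoding $Z$ one-to-one, or appending independent noise to it, then leaves $T$ unchanged. The estimands of optimal-instrument methods are invariant, as are the minimum distance pseudo-true values of Ai and Chen (2007).

Fix $\alpha\in(0,1/4]$. A number $R\ge0$ is *attainable* for $T$ on a class $\mathcal C$ if some estimator $\hat\theta$ satisfies

$$
P^n\{\hat\theta>T(P)+R\}\le\alpha,\qquad P^n\{\hat\theta<T(P)-R\}\le\alpha\qquad\text{for all }P\in\mathcal C. \tag{2.2}
$$

Thus $\hat\theta\pm R$ is an equal-tailed confidence interval of level $1-2\alpha$. Let $R_n(T,\mathcal C)$ be the infimum of the attainable $R$. By Markov's inequality, the minimax mean absolute error is at least $\alpha R_n(T,\mathcal C)$.

## 3. Limits to Debiasing for All Estimands

The lower bounds rest on one assumption about the model.

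**Assumption 1.** There are two distributions in $\mathcal P$ that give $V$ the same law $Q$ and identify different values $\psi_0<\psi_1$.

If Assumption 1 fails, the identified value of $\psi$ is a function of the law of $V$ alone. The assumption thus says exactly that the instrument is needed. The two distributions can always be put in a convenient form.

**Lemma 1.** *Under Assumption 1, the two distributions can be chosen as $dP_i=(1+f_i(v,z))\,dQ(v)\,dz$, $i=0,1$, where*

$$
|f_i|\le\tfrac12,\qquad \int f_i(v,z)\,dQ(v)=0,\qquad f_i(v,\mathbf 1-z)=-f_i(v,z).
$$

*Moreover, $f_i$ vanishes for $z$ outside $[1/4,3/4]^d$, and each of its derivatives in $z$ is bounded uniformly in $v$.*

Fix any such pair, and take finitely many boxes in $[0,1]^d$ with disjoint interiors. On each box place a copy of $\pm f_0$ or $\pm f_1$, rescaled affinely in $z$, and set $f=0$ elsewhere. We call $(1+f)\,dQ\,dz$ a **mosaic** if the copies of $\pm f_0$, or those of $\pm f_1$, fill a volume of at least $3^{-d}$.

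In a mosaic the model holds within each box, so the only misspecification is parameter heterogeneity. A fixed share of the population follows $P_0$ or $P_1$ up to recoding, so the instrument does not weaken as $n$ grows. From now on $\mathcal Q$ is any set of laws $(1+f)\,dQ\,dz$ with uniform $Z$ that contains the mosaics.

We represent the first step by a fixed pilot estimate $\hat f$, and let

$$
\mathcal Q(\hat f,\epsilon)=\{P\in\mathcal Q:\ \|f-\hat f\|_{L^2(Q\otimes dz)}\le\epsilon\}.
$$

This is generous to the researcher. The pilot gives $\mathbb E[g(V)\mid Z]$ with error at most $\epsilon\|g\|_{L^2(Q)}$ for every $g$ simultaneously.

**Theorem 2.** *Let Assumption 1 hold. For every estimand $T$, every $n$ and every $\epsilon\in(0,1/3]$,*

$$
\sup_{\hat f}\,R_n\big(T,\mathcal Q(\hat f,\epsilon)\big)\ \ge\ (\psi_1-\psi_0)\,\epsilon^2 .
$$

A guarantee of $\sqrt n$ accuracy that uses only the error of the first step therefore requires $\epsilon=O(n^{-1/4})$. Orthogonality of higher order cannot remove this condition, and neither can a change of target.

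The obstruction persists without a black box. Let

$$
\mathcal Q_s(\varrho)=\Big\{P\in\mathcal Q:\ \int\|f(v,\cdot)\|_{H^s}^2\,dQ(v)\le\varrho^2\Big\}.
$$

**Theorem 3.** *Let Assumption 1 hold and let $0<s<d/4$. There are $\varrho<\infty$ and $c>0$ such that, for every invariant estimand $T$ and every $n$,*

$$
R_n\big(T,\mathcal Q_s(\varrho)\big)\ \ge\ c\,n^{-4s/(4s+d)} .
$$

Both exponents are sharp. To show this, define the minimum distance criterion $G_P(\theta)=\sum_j\|\mathbb E_P[\rho_j(V,\theta)\mid Z]\|^2$.

**Assumption 2.**

(i) $W_j=Z$ for all $j$, $\lambda=\theta$ lies in a compact cube $\Theta\subset\mathbb R^p$, and $\psi$ is 1-Lipschitz.

(ii) The residuals and their $\theta$-derivatives up to order $p+1$ are continuous in $\theta$ and uniformly bounded.

(iii) For some $\mu>0$, each $P\in\mathcal Q\cap\mathcal P$ has a solution $\theta_P$ with $G_P(\theta)\ge\mu^2|\theta-\theta_P|^2$ on $\Theta$.

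Part (iii) does not restrict misspecified distributions. If it holds for $P_0$ and $P_1$, it holds for the mosaics with $\mu^2$ replaced by $3^{-d}\mu^2$.

**Theorem 4.** *Under Assumption 2 there is an invariant estimand $T$ such that, for all $\epsilon\le1$ and $s,\varrho>0$,*

$$
\sup_{\hat f}R_n\big(T,\mathcal Q(\hat f,\epsilon)\big)\le C\big(\epsilon^2+n^{-1/2}\big),\qquad
R_n\big(T,\mathcal Q_s(\varrho)\big)\le C_{s,\varrho}\big(n^{-4s/(4s+d)}+n^{-1/2}\big).
$$

The minimizer of $G_P$ can jump under misspecification, so the proof uses a Lipschitz extension of $\psi$ instead.

**Remark 1.** Invariance cannot be dropped from Theorem 3. In a linear model with a strong first stage in a known Sobolev ball, a fixed finite sieve is uniformly relevant. Its estimand is $\sqrt n$-estimable but depends on the coding of $Z$. Likewise, Theorem 2 does not allow the estimand to depend on the pilot. Section 4.3 considers targets that do.

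## 4. Partially Linear Model with Endogeneity

We now turn to the leading application of AE. We observe an outcome $Y$, a binary treatment $D$, a binary instrument $Z_1$ and covariates $X$. The design is known: $X$ is uniform on $[0,1]^d$ and $P(Z_1=1\mid X)=1/2$. Let $\mathcal L$ be the set of distributions generated by potential outcomes and treatments that satisfy the following conditions.

**Assumption 3.**

(i) $Y=Y(D)$, $D=D(Z_1)$, and $|Y(0)|,|Y(1)|\le L$.

(ii) $(Y(0),Y(1),D(0),D(1))\perp Z_1\mid X$.

(iii) For almost every $x$, either $D(1)\ge D(0)$ a.s. given $X=x$, or $D(1)\le D(0)$ a.s. given $X=x$.

Part (iii) is the weak monotonicity of Słoczyński (2020). With $S=2Z_1-1$, the first stage and the reduced form are

$$
\Delta(X)=\mathbb E[2SD\mid X],\qquad \Gamma(X)=\mathbb E[2SY\mid X].
$$

The share of units moved by the instrument is $\pi=|\Delta|$. Their conditional LATE is $\tau=\Gamma/\Delta$, which we set to zero where $\Delta=0$. Minimal relevance means $\|\Delta\|>0$.

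The partially linear model is the CMR $\mathbb E[S(Y-\theta D)\mid X]=0$, that is, $\Gamma=\theta\Delta$. An estimand is any $T$ that equals $\theta$ whenever $\Gamma=\theta\Delta$ and $\|\Delta\|>0$. The Angrist–Imbens estimand, targeted by CML, is

$$
\theta^*=\frac{\langle\Delta,\Gamma\rangle}{\|\Delta\|^2}=\frac{\mathbb E[\pi(X)^2\tau(X)]}{\mathbb E[\pi(X)^2]} .
$$

Section 3 applies with $V=(Y,D,Z_1)$ and with $X$ in the role of $Z$. The mosaics can be taken inside $\mathcal L$, as noted after Lemma 10. Hence no invariant weighting of conditional LATEs is $\sqrt n$-estimable below smoothness $d/4$. The rest of this section sharpens Theorem 2 to an exact constant.

### 4.1. Learned Instruments

In this design, the orthogonal instruments of AE are the functions $S\kappa(X)$. We represent the first step by a **dictionary**: a linear space $\mathcal K$ of functions of $X$ with $\|\kappa\|_\infty\le B\|\kappa\|$ for all $\kappa\in\mathcal K$. Its dimension is at most $B^2$. CML uses the span of an estimate $\hat\Delta$, and one may add an estimate $\hat\Gamma$.

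Let $\Pi$ be the projection onto $\mathcal K$ and $\Pi^\perp=I-\Pi$. The limit of two-stage least squares (2SLS) with these instruments, and its influence function, are

$$
\theta_{\mathcal K}=\frac{\langle\Pi\Delta,\Gamma\rangle}{\|\Pi\Delta\|^2},\qquad
\varphi_{\mathcal K}=\frac{2S\big[(\Pi\Delta)(Y-\theta_{\mathcal K}D)+\Pi(\Gamma-\theta_{\mathcal K}\Delta)\,D\big]}{\|\Pi\Delta\|^2}.
$$

Let $u=\Gamma-\theta^*\Delta$ be the residual from the closest constant-effect model. The ratio $\|u\|/\|\Delta\|$ is the $\pi^2$-weighted standard deviation of $\tau(X)$. Define

$$
\mathcal L(\mathcal K)=\big\{P\in\mathcal L:\ \|\Pi\Delta\|\ge\mu,\ \ \|\Pi^\perp\Delta\|\le\epsilon,\ \ \|\Pi^\perp u\|\le\delta,\ \ \mathbb E_P\varphi_{\mathcal K}^2\le\sigma^2\big\},
$$

and let $R_n(T)=\sup_{\mathcal K}R_n(T,\mathcal L(\mathcal K))$. The estimator may use the dictionary in any way. The estimand may depend on $n$ and on all the constants, but not on the dictionary.

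### 4.2. The Optimal Estimand

**Assumption 4.** The constants $L$, $B\ge2$, $\mu\in(0,1/4)$ and $\sigma\in(0,2L/\mu]$ are fixed. The errors $\epsilon=\epsilon_n$ and $\delta=\delta_n$ satisfy $0<\epsilon_n\le\mu/2$, $0<\delta_n\le\sigma\mu\epsilon_n/20$ and $\delta_n\to0$.

The first stage need not be learned consistently. Let

$$
R_n^*=\frac{\epsilon_n\delta_n}{\mu^2}+\frac{z_\alpha\sigma}{\sqrt n}.
$$

**Theorem 5.** *Under Assumption 4,*

$$
\inf_{T}R_n(T)\ \sim\ R_n(\theta^*)\ \sim\ R_n^*,
$$

*where the infimum is over all estimands. The value is attained by 2SLS with the learned instruments.*

Thus some estimand is $\sqrt n$-estimable if and only if $\epsilon_n\delta_n=O(n^{-1/2})$. Some estimand admits the conventional half-length $(1+o(1))z_\alpha\sigma/\sqrt n$ if and only if $\epsilon_n\delta_n=o(n^{-1/2})$. In both cases $\theta^*$ is such an estimand.

The least favorable distributions have one learned instrument, at an angle $\phi$ to $\Delta$. For them, the bias term is the weighted standard deviation of the conditional LATEs times $\tan\phi$. If the instrument captures 80% of $\|\Delta\|^2$, the unavoidable bias is half of that standard deviation.

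**Remark 2.** In Theorem 5, the bound $\delta_n\le\sigma\mu\epsilon_n/20$ serves only to make the least favorable distributions satisfy Assumption 3. If $\mathcal L$ is replaced by all distributions with the same design and $|Y|\le L$, the same proof applies to every positive $\delta_n\to0$.

### 4.3. Does a learner-dependent causal target do better?

A researcher may accept a target that depends on the learner, provided it has a causal meaning. The limit $\theta_{\mathcal K}$ is always $\sqrt n$-estimable, but its weights are negative wherever $\Pi\Delta$ has the wrong sign.

Let $\underline\tau$ and $\overline\tau$ be the essential infimum and supremum of $\tau(X)$ on $\{\Delta\ne0\}$. An interval for any convex average of conditional LATEs must satisfy

$$
P^n\{\hat\theta>\overline\tau+R\}\le\alpha,\qquad P^n\{\hat\theta<\underline\tau-R\}\le\alpha. \tag{4.1}
$$

This holds even if the weights depend on the dictionary and on the sample. Define $R_n^{\rm conv}$ like $R_n(T)$, with (4.1) in place of (2.2).

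**Theorem 6.** *Let Assumption 4 hold and put $\eta_n=6\delta_n/(\sigma\mu\epsilon_n)\le0.3$. Then*

$$
(1-o(1))\frac{R_n^*}{1+\eta_n}\ \le\ R_n^{\rm conv}\ \le\ (1+o(1))R_n^* .
$$

When $\delta_n=o(\epsilon_n)$, reporting any number between the smallest and the largest conditional LATE is asymptotically exactly as hard as estimating $\theta^*$. The difficulty comes from weak monotonicity. Under strong monotonicity, the Wald ratio is a convex average and needs no learned instrument.

### 4.4. Uniqueness

By Proposition 8 below, $T=\theta^*$ satisfies

$$
\limsup_{n\to\infty}R_n(T)\le\epsilon\delta/\mu^2\qquad\text{for all fixed }L,B,\mu,\sigma>0\text{ and }\epsilon,\delta\ge0. \tag{4.2}
$$

No other summary of compliance shares and effects does.

**Proposition 7.** *Let $T$ be an estimand that depends only on the joint law of $(\pi(X),\tau(X))$, and not on $n$ or the constants. If $T$ satisfies (4.2), then $T=\theta^*$ whenever $\|\Delta\|>0$.*

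In particular, (4.2) fails for the unconditional LATE, for the median conditional LATE, and for averages that trim units with small $\pi(X)$.

## 5. Estimation

The bound is attained by the following procedure.

**Step 1:** On an auxiliary sample, learn $\Delta$ and optionally $\Gamma$, by regressing $2SD$ and $2SY$ on $X$. Let $k$ be an orthonormal basis of the span $\mathcal K$ of the fitted functions.

**Step 2:** On the main sample, compute $\hat a=n^{-1}\sum_i2S_iD_ik(X_i)$ and $\hat b=n^{-1}\sum_i2S_iY_ik(X_i)$.

**Step 3:** Report $\hat\theta=\hat a'\hat b/\hat a'\hat a$, with $\hat\theta=0$ if $\hat a=0$.

With one instrument, this is a sample-split CML with known recentering. CML also partials $X$ out of $Y$ and $D$, which leaves the limit $\theta_{\mathcal K}$ unchanged. With both instruments,

$$
\|\Pi^\perp\Delta\|\le\|\hat\Delta-\Delta\|,\qquad \|\Pi^\perp u\|\le\|\hat\Gamma-\Gamma\|+|\theta^*|\,\|\hat\Delta-\Delta\|.
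$$

So $\delta$ can be small even when effects are very heterogeneous.

**Proposition 8.** *Fix $L,B,\mu,\sigma>0$. For any nonnegative sequences $\epsilon_n,\delta_n$, the estimator $\hat\theta$ attains*

$$
R_n(\theta^*)\le\frac{\epsilon_n\delta_n}{\mu^2}+(1+o(1))\frac{z_\alpha\sigma}{\sqrt n}.
$$

This upper bound is standard in substance. The second instrument plays the role of the correction term in Yu (2026), and $\varphi_{\mathcal K}$ is a known-design version of the misspecification-robust influence function in Lee (2018).

## 6. Final Remarks

The rate conditions in debiased inference with learned instruments cannot be removed by choosing another estimand. They arise in every misspecified CMR that needs its instrument, as long as the first stage is not otherwise restricted. In the LATE framework, the Angrist–Imbens weights pay the smallest possible price.

The results have limits. They are worst-case statements, and prior knowledge such as the sign of the first stage can overturn them. Theorem 3 concerns Sobolev classes, and we have not proved it for Hölder classes. The upper bounds use a known design. Within the LATE model, the exact value is not established when $\delta_n$ is much larger than $\epsilon_n$.

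# Appendix

## A. Proofs of Main Results

We begin with two lemmas. Split the support of the uniform variable ($Z$ in Section 3, $X$ in Section 4) into $K$ cells of equal probability. A random distribution $P$ is *cellwise independent* if that variable is uniform under every realization, and the conditional laws of the remaining data on different cells are drawn independently. We write $\Pr$ and $\mathbf E$ for this draw, and $\bar P=\mathbf EP$. The symbol $\bar P^n$ denotes the $n$-fold product of $\bar P$.

**Lemma 9.** *Let $P$ and $P'$ be cellwise independent, with $\mathrm{TV}(\bar P^n,\bar P'^n)\le1-2\alpha-\gamma$ for some $\gamma>0$. If $R$ is attainable for $T$ on $\mathcal C$, then for every real $c$,*

$$
\Pr\{T(P)\le c\}\le\Pr\{T(P')\le c+2R\}+\Pr\{P\notin\mathcal C\}+\Pr\{P'\notin\mathcal C\}+\frac{12n^2}{\gamma^2K}.
$$

*Under (4.1), the same holds with $\overline\tau(P)$ and $\underline\tau(P')$ in place of $T(P)$ and $T(P')$.*

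**Proof of Lemma 9:** The measures $\mathbf E[P^n]$ and $\bar P^n$ agree on the event that the observations fall in distinct cells. Its complement has probability at most $n^2/(2K)$ under both. Hence $|\mathbf E[P^n(E)]-\bar P^n(E)|\le n^2/(2K)$ for every event $E$. Applying this also to $E\times E$, with $2n$ observations, gives

$$
\mathbf E\big[(P^n(E)-\bar P^n(E))^2\big]\le 3n^2/K .
$$

The same bound holds for $P'$.

Take $E=\{\hat\theta>c+R\}$. By hypothesis, $\bar P^n(E)+\bar P'^n(E^c)\ge2\alpha+\gamma$, so one of the two terms is at least $\alpha+\gamma/2$. If it is the first, Chebyshev's inequality gives

$$
\Pr\{P\in\mathcal C,\ T(P)\le c\}\le\Pr\{P^n(E)\le\alpha\}\le 12n^2/(\gamma^2K).
$$

If it is the second, the same bound holds for $\Pr\{P'\in\mathcal C,\ T(P')>c+2R\}$. Either bound implies the claim. The argument under (4.1) is identical. $\blacksquare$

For the second lemma, fix $\ell\in(0,L]$, let $Y\in\{-\ell,\ell\}$, and put $Y^\circ=Y/\ell$ and $D^\circ=2D-1$. To a *type* $(\Delta,\Gamma,\Omega)\in\mathbb R^3$ we attach the density

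$$
1+SD^\circ\Delta+Y^\circ\,\frac{S\Gamma+D^\circ\Omega}{2\ell} \tag{A.1}
$$

with respect to the uniform law of $(S,D^\circ,Y^\circ)$ on $\{-1,1\}^3$. This density is affine in the type. A type is *admissible* if

$$
|\Delta|+\frac{|\Gamma|+|\Omega|}{2\ell}\le1\qquad\text{and}\qquad|\Gamma|\le2\ell|\Delta| .
$$

**Lemma 10.** *Any measurable assignment of admissible types to covariate values defines a distribution in $\mathcal L$ with first stage $\Delta$ and reduced form $\Gamma$.*

**Proof of Lemma 10:** The first condition makes (A.1) nonnegative, and direct calculation gives the first stage and the reduced form. Fix $x$ with $\Delta\ge0$.

Give always-takers the sub-probability $P(D=1,Y\in\cdot\mid S=-1)$ for $Y(1)$. Give never-takers the sub-probability $P(D=0,Y\in\cdot\mid S=1)$ for $Y(0)$. Each has mass $(1-\Delta)/2$. The remaining mass $\Delta$ consists of compliers. For them, put masses $(\Delta\pm\Gamma/(2\ell))/2$ on $Y(1)=\pm\ell$ and masses $(\Delta\mp\Gamma/(2\ell))/2$ on $Y(0)=\pm\ell$. These are nonnegative by the second condition.

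Any completion to a joint law with outcomes in $\{-\ell,\ell\}$, independent of $S$, reproduces (A.1). If $\Delta<0$, replace $S$ by $-S$. $\blacksquare$

In particular, let $g\ne0$ be smooth, odd about the center of the cube, supported in $[1/4,3/4]^d$ and bounded by $1/3$. The types $(g(x),\,i\ell g(x),\,0)$, $i=0,1$, give a pair as in Lemma 1 with $\psi_i=i\ell$. All its mosaics lie in $\mathcal L$.

**Proof of Lemma 1:** Let $P$ be either distribution in Assumption 1, and let $A_1,A_2,\dots$ be the boxes with rational corners. Put $h_k(v)=P(Z\in A_k\mid V=v)-P(Z\in A_k)$. Then $|h_k|\le1$ and $\int h_k\,dQ=0$. Let $\mathcal J$ be the set of $j$ for which $W_j$ includes $Z$. By a monotone class argument, $\lambda$ solves (2.1) under $P$ if and only if

$$
\mathbb E_Q[\rho_j\mid X_j]=0\ \text{ for all }j,\qquad \mathbb E_Q[\rho_jh_k\mid X_j]=0\ \text{ for all }k\text{ and }j\in\mathcal J. \tag{A.2}
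$$

Now consider a law $(1+f)\,dQ\,dz$ with $f$ bounded and $\int f\,dz=0$. Under it, $\lambda$ is a solution if and only if

$$
\mathbb E_Q[\rho_j\mid X_j]=0\ \text{ for all }j,\qquad \mathbb E_Q[\rho_jf(V,z)\mid X_j]=0\ \text{ for a.e. }z\text{ and }j\in\mathcal J. \tag{A.3}
$$

Take nonzero smooth functions $g_k$, odd about the center of the cube, with disjoint supports in $[1/4,3/4]^d$. Scale them so that all derivatives of order $0,\dots,k$ are bounded by $2^{-k}$. Then $f(v,z)=\sum_{k\ge1}h_k(v)g_k(z)$ has the stated properties, and (A.3) reduces to (A.2). So the new distribution has the same solutions as $P$. $\blacksquare$

By (A.3), a mosaic built only from copies of $\pm f_i$ has the same solutions as $P_i$. Every estimand therefore equals $\psi_i$ at such a mosaic.

**Proof of Theorem 2:** Let $R$ exceed the supremum in the theorem. Put $N=\lceil1/(8\epsilon^2)\rceil$, so that $N\le1/(4\epsilon^2)$. Cut the cube into $K$ equal slabs, where $2N$ divides $K$, and attach independent uniform signs to the slabs. Arrange them in $2N$ groups of equal size, $N$ reserved for $f_0$ and $N$ for $f_1$.

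Let $P_{a,b}$ carry signed copies of $f_0$ on the slabs of the first $a$ groups of the first kind, and signed copies of $f_1$ on the first $b$ groups of the second kind. Consider the path of $2N$ steps

$$
(N,0),\ (N,1),\ \dots,\ (N,N),\ (N-1,N),\ \dots,\ (0,N). \tag{A.4}
$$

All distributions on this path are mosaics.

Two neighbors differ on one group. Condition on the signs outside that group. The neighbor with the group empty is then nonrandom, and we take its $f$ as the pilot $\hat f$. The other neighbor is cellwise independent, and its mean is the first. Their distance is at most $\frac12(2N)^{-1/2}\le\epsilon$, so both lie in $\mathcal Q(\hat f,\epsilon)$.

Apply Lemma 9 with $\gamma=1/2$, average over the conditioning signs, and iterate along the path. This gives

$$
1=\Pr\{T(P_{N,0})\le\psi_0\}\le\Pr\{T(P_{0,N})\le\psi_0+4NR\}+96Nn^2/K .
$$

Since $T(P_{0,N})=\psi_1$ and $K$ is arbitrarily large, $\psi_1-\psi_0\le4NR\le R/\epsilon^2$. $\blacksquare$

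**Proof of Theorem 3:** Repeated fine perturbations would leave the Sobolev ball. We use invariance to merge them into one coarse copy after each step.

Let $K$ be the smallest power of $2^d$ with $K\ge n^{2d/(4s+d)}$. Let $N$ be the smallest power of 2 with $N\ge K^{2s/d}$. Then $N$ divides $K$, $K\ge n$, $KN^2\ge n^2$ and $N\le Cn^{4s/(4s+d)}$.

Fix three cubes $C_0,C_1,C_2$ of side $1/3$ with disjoint interiors. Let $P_{a,b}$ now carry one copy of $f_0$ on a subcube of $C_0$ of volume $3^{-d}a/N$, and one copy of $f_1$ on a subcube of $C_1$ of volume $3^{-d}b/N$. Take two neighbors $P_-,P_+$ on the path (A.4), where $P_+$ has the larger copy of $f_i$.

Cut $C_2$ into $K$ equal cubes, arranged in $K/N$ blocks of $N$ cubes. Independently in each block, choose one cube and one sign uniformly, and place the signed copy of $f_i$ there. Call the resulting function $e_\omega$, and let $P_\omega$ be obtained by adding $e_\omega$ to the density of $P_-$.

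*Value of the estimand.* By oddness, a box of volume $\nu$ carrying $\pm f_i$ contributes $\nu$ times the law of $f_i(\cdot,Z)$ to the law of $f(\cdot,Z)$. The new cubes have total volume $3^{-d}/N$. Invariance therefore gives $T(P_\omega)=T(P_+)$ for every $\omega$.

*Smoothness.* Consider copies on cubes of side $h\le1$ with total volume $\nu$. Uniformly in $v$, their $L^2$ norm is at most $C\nu^{1/2}$, and their $H^m$ norm is at most $C\nu^{1/2}h^{-m}$ for $m=\lceil s\rceil$. By interpolation, the $H^s$ norm is at most $C\nu^{1/2}h^{-s}$. For a single copy this is $Ch^{d/2-s}\le C$. For $e_\omega$ it is at most $CN^{-1/2}K^{s/d}\le C$. So all these mosaics lie in $\mathcal Q_s(\varrho)$ for some $\varrho$ that does not depend on $n$.

*Indistinguishability.* The density of $P_-$ equals one on $C_2$. For independent $\omega,\omega'$, the inner product of $e_\omega$ and $e_{\omega'}$ in $L^2(Q\otimes dz)$ is $(c_0/K)\sum_b\zeta_b$, where $c_0\le1/12$. The $\zeta_b$ are independent across blocks, equal $\pm1$ with probability $1/(2N)$ each, and equal zero otherwise. Using $(1+x)^n\le e^{nx}$, and $\cosh x-1\le x^2$ on $[0,1]$,

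$$
1+\chi^2\big(\mathbf E[P_\omega^n],P_-^n\big)=\mathbf E\Big(1+\frac{c_0}{K}\sum_b\zeta_b\Big)^n
\le\Big(1+\frac{\cosh(nc_0/K)-1}{N}\Big)^{K/N}\le\exp\Big(\frac{c_0^2n^2}{KN^2}\Big)\le e^{1/144}.
$$

The total variation distance is thus below $1/2\le1-2\alpha$.

Let $R$ be attainable. If $|T(P_+)-T(P_-)|>2R$, comparing $\hat\theta$ with the midpoint would test $P_-$ against the mixture with both errors at most $\alpha$. This is impossible. Summing over the $2N$ steps gives $\psi_1-\psi_0\le4NR$, which proves the claim. $\blacksquare$

**Proof of Theorem 5:** The upper bound is Proposition 8. For the lower bound, fix $\iota\in(4\mu,1)$ and an integer $N\ge1$. Put

$$
\ell=\frac{\sigma\mu}{2},\quad \mu_1=\frac{\mu}{\iota},\quad \epsilon_1=\iota\epsilon_n,\quad \delta_1=\iota\delta_n,\quad h=\frac{4\iota z_\alpha\ell}{\mu_1\sqrt n}.
$$

Then $\ell\le L$, $\mu_1<1/4$, $\epsilon_1/\mu_1\le1/2$ and $\delta_1\le\ell\epsilon_1/10$.

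*Step 1: a shift hidden by sampling noise.* Let $\bar\Delta$ be a sequence of functions with $|\bar\Delta|\le1/2$ and $\|\bar\Delta\|\to\mu_1$, and let $t,c\to0$. Compare the types $(\bar\Delta,t\bar\Delta,c\bar\Delta^2)$ with those obtained by replacing $(t,c)$ with $(t+h,c+h)$.

The densities (A.1) differ by $(1+SD^\circ\bar\Delta)\,hY^\circ S\bar\Delta/(2\ell)$. Their ratio is therefore $1+r$, where $r=(1+o(1))\,hY^\circ S\bar\Delta/(2\ell)$ uniformly. The variable $r$ has mean zero, is uniformly $O(n^{-1/2})$, and satisfies $n\mathbb Er^2\to4\iota^2z_\alpha^2$. By a Taylor expansion and the central limit theorem, the sample log-likelihood ratio converges to $\mathcal N(-2\iota^2z_\alpha^2,\,4\iota^2z_\alpha^2)$. The total variation distance between the two samples then converges to

$$
2\Phi(\iota z_\alpha)-1<1-2\alpha . \tag{A.5}
$$

*Step 2: a regular polygon.* Let $\phi_0=\arctan(\epsilon_1/\mu_1)$. We choose an odd $M\ge3$ and a multiple $\phi$ of $\pi/M$ such that, for large $n$,

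$$
0<\phi\le\phi_0,\qquad \tan\phi\sim\tan\phi_0,\qquad M\delta_1/\mu_1\le\ell .
$$

By passing to subsequences we may assume that $\epsilon_n$ converges. If the limit is zero, take the smallest odd $M\ge\pi/\phi_0$ and $\phi=\pi/M$. Then $M\delta_1/\mu_1\sim\pi\delta_1/\epsilon_1\le\pi\ell/10$. If the limit is positive, take odd $M\to\infty$ with $M\delta_n\to0$, and let $\phi$ be the largest multiple of $\pi/M$ not above $\phi_0$.

Let $\vartheta$ be uniform on $\mathcal V=\{2\pi i/M:0\le i<M\}$, with angles read modulo $2\pi$. Since $M$ is odd, $|\cos\vartheta|\ge\sin(\pi/(2M))\ge1/M$. With $a=\sqrt2\mu_1$, define the types

$$
w_{t,c}(\vartheta)=\left(\frac{a\cos\vartheta}{\cos\phi},\ \ \frac{ta\cos\vartheta+\sqrt2\,\delta_1\sin\vartheta}{\cos\phi},\ \ \frac{ca^2}{2}\Big[1+\frac{\cos2\vartheta}{\cos2\phi}\Big]\right),
$$

$$
\bar w_{t,c}(q)=(aq,\ taq,\ ca^2q^2),\qquad |q|\le1 .
$$

Because $\tan\phi\le1/2$, we have $\cos2\phi\ge3/5$, and all these types have $|\Delta|\le1/2$. They also satisfy $|\Gamma|\le(|t|+M\delta_1/\mu_1)|\Delta|$. They are therefore admissible for large $n$ if $t,c\to0$.

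*Step 3: a shift hidden by the first step.* Let $\chi$ be uniform on $\mathcal V-\phi$. Since $2\phi\in\mathcal V$, the law of $\chi$ is symmetric about zero, and both $\chi+\phi$ and $\chi-\phi$ are uniform on $\mathcal V$. By symmetry, $\sin\chi$ and $\sin2\chi$ have mean zero given $\cos\chi$. The addition formulas then give

$$
\mathbf E\big[w_{t,c}(\chi\pm\phi)\mid\cos\chi\big]=\bar w_{t\pm\beta,\,c}(\cos\chi),\qquad \beta=\frac{\delta_1\tan\phi}{\mu_1}. \tag{A.6}
$$

So the same population looks like a constant effect of $t+\beta$ through one instrument, and of $t-\beta$ through another.

Draw independent copies of $\chi$ on $K$ cells, and let $\mathcal K$ be spanned by the step function $\cos\chi$. Assign the types $w_{t,c}(\chi\pm\phi)$, with a common sign. Fix $n$ and let $K\to\infty$. We have $\mathbf E\cos^2\chi=\mathbf E\sin^2\chi=1/2$ and $\mathbf E\sin\chi\cos\chi=0$. The law of large numbers thus gives, in probability,

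$$
\|\Pi\Delta\|\to\mu_1,\quad \|\Pi^\perp\Delta\|\to\mu_1\tan\phi,\quad \theta^*\to t,\quad \|\Pi^\perp u\|\to\delta_1,\quad\theta_{\mathcal K}\to t\pm\beta .
$$

For the types $\bar w_{t,c}(\cos\chi)$, the first limit is the same, $\theta_{\mathcal K}=t$, and both errors vanish.

Since $\mathcal K$ is one-dimensional, $\Pi(\Gamma-\theta_{\mathcal K}\Delta)=0$. Hence $(\mathbb E\varphi_{\mathcal K}^2)^{1/2}\le2(\ell+|\theta_{\mathcal K}|)/\|\Pi\Delta\|$. The limit of this bound is below $\sigma$ for large $n$, because $2\ell/\mu_1=\iota\sigma$ and $t,\beta\to0$. So, with probability tending to one as $K\to\infty$, $\mathcal K$ is a dictionary and each of these distributions lies in $\mathcal L(\mathcal K)$.

*Step 4: the chain.* Define random distributions $P^{(0)},\dots,P^{(N+1)}$ with i.i.d. cell types

$$
\bar w_{0,0}(\cos\chi),\qquad w_{(2j-1)\beta+jh,\ jh}(\vartheta)\ \ (1\le j\le N),\qquad \bar w_{2N\beta+(N+1)h,\ (N+1)h}(\cos\chi).
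$$

The two ends satisfy the model. Every estimand therefore has $T(P^{(0)})=0$ and $T(P^{(N+1)})=2N\beta+(N+1)h$.

To compare $P^{(j)}$ with $P^{(j+1)}$, generate both from the same draws of $\chi$. Where an angle $\vartheta$ is needed, use $\chi+\phi$ for the former and $\chi-\phi$ for the latter. This does not change the law of either. Condition on the values of $\cos\chi$, which fix the dictionary. Both distributions are then cellwise independent. By (A.6), their means have types

$$
\bar w_{2j\beta+jh,\ jh}(\cos\chi)\qquad\text{and}\qquad\bar w_{2j\beta+(j+1)h,\ (j+1)h}(\cos\chi).
$$

Step 1 applies with $\bar\Delta=a\cos\chi$. There is thus $\gamma>0$ such that, for large $n$, the total variation condition of Lemma 9 holds whenever $\big|\|\bar\Delta\|-\mu_1\big|\le1/n$. This event has probability tending to one as $K\to\infty$.

Fix a large $n$, with a threshold that does not depend on $T$, and let $R>R_n(T)$. Applying Lemma 9 and averaging gives

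$$
\Pr\{T(P^{(j)})\le2jR\}\le\Pr\{T(P^{(j+1)})\le2(j+1)R\}+o(1)\qquad(K\to\infty).
$$

These inequalities involve only the marginal laws of the $P^{(j)}$, so they can be chained. Therefore $2N\beta+(N+1)h\le2(N+1)R$. Since $\beta\sim\iota^4\epsilon_n\delta_n/\mu^2$ and $h/2=\iota^2z_\alpha\sigma/\sqrt n$,

$$
\liminf_{n\to\infty}\ \frac{\inf_TR_n(T)}{R_n^*}\ \ge\ \frac{N}{N+1}\,\iota^4 .
$$

Let $N\to\infty$ and $\iota\to1$. $\blacksquare$

**Proof of Theorem 6:** The upper bound follows from Proposition 8, because $\underline\tau\le\theta^*\le\overline\tau$. For the lower bound, keep $\iota,\ell,\mu_1,\epsilon_1,\delta_1,h$ from the previous proof, and let $\mathcal K$ be the constants. Note that $\eta=\eta_n=3\delta_1/(\ell\epsilon_1)$. Put

$$
q=(1+\eta)\mu_1/\epsilon_1,\qquad \delta_0=\delta_1(1+\epsilon_1^2/\mu_1^2)\le\tfrac54\delta_1 .
$$

Let $\xi$ take the values $-q$ and $1/q$ with mean zero, so that its variance is one. Let $P_\pm$ have i.i.d. cell types

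$$
\Delta=\mu_1+\epsilon_1\xi,\qquad \Gamma=\pm(\delta_0\xi+h\Delta/2),\qquad \Omega=\pm h\mu_1^2/2 .
$$

Then $0<|\Delta|\le1/2$, and the ratio $\delta_0\xi/\Delta$ takes the two values

$$
\frac{\delta_0(1+\eta)}{\eta\,\epsilon_1}\le\ell\qquad\text{and}\qquad\frac{\delta_0\epsilon_1}{(1+\eta)\mu_1^2+\epsilon_1^2}\ \ge\ \beta':=\frac{\epsilon_1\delta_1}{(1+\eta)\mu_1^2}.
$$

The first is the larger. So the types are admissible for large $n$, with $\underline\tau(P_+)\ge\beta'+h/2$ and $\overline\tau(P_-)\le-\beta'-h/2$.

As $K\to\infty$, we have $\|\Pi\Delta\|\to\mu_1$, $\|\Pi^\perp\Delta\|\to\epsilon_1$ and $\theta_{\mathcal K}\to\pm h/2$. Also $\theta^*\to\pm(h/2+\epsilon_1\delta_1/\mu_1^2)$, which gives $\|\Pi^\perp u\|\to\delta_1$. The variance bound holds as in Step 3. Hence $P_\pm\in\mathcal L(\mathcal K)$ with probability tending to one.

The two means are as in Step 1, with $\bar\Delta=\mu_1$ and $t=c=-h/2$. By (A.5) and Lemma 9, $R_n^{\rm conv}\ge\beta'+h/2\ge\iota^4R_n^*/(1+\eta)$ for large $n$. Let $\iota\to1$. $\blacksquare$

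**Proof of Proposition 7:** By (4.2), arbitrarily small $R$ are attainable for large $n$ on every class with $\epsilon\delta=0$. Fix $P$ and put $t=\theta^*(P)$. Suppose first that $\pi\le\bar\pi<1$.

Identify the covariate space with $[0,1]^3$ by a measure-preserving isomorphism, with coordinates $U_1,U_2,U_3$. Since $T$ depends only on the law of $(\pi,\tau)$, we may assume that $P$ has types $(\Delta,t\Delta+u,0)$ that are functions of $U_1$. Take $\ell=L$ large enough for these types and those below to be admissible. Take $B$ and $\sigma$ large as well. For independent uniform $\omega_1,\dots,\omega_K$, put $U^\omega=U_2+\omega_{\lceil KU_3\rceil}\bmod1$.

Let $\Delta'=\bar\pi$ if $U^\omega\le(1+\Delta/\bar\pi)/2$, and $\Delta'=-\bar\pi$ otherwise. Let $P'$ have types $(\Delta',t\Delta'+u,0)$. It is cellwise independent with mean $P$, and $T(P')$ does not depend on $\omega$ or $K$. Since $\mathbb E[\Delta'\mid U_1]=\Delta$, we have $\langle\Delta',u\rangle=0$, so the residual of $P'$ is still $u$. With $\mathcal K=\mathrm{span}(\Delta,u)$, both $P$ and $P'$ lie in the class with $\mu=\|\Delta\|$, $\epsilon=1$ and $\delta=0$. Lemma 9, applied in both directions with $K\to\infty$, gives $T(P)=T(P')$.

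Under $P'$ we have $\pi=\bar\pi$ and $\tau=t+u\Delta'/\bar\pi^2$, which has mean $t$. Let $F^{-1}$ be the quantile function of this $\tau$, and let $P''$ have types $(\bar\pi,\bar\pi F^{-1}(U^\omega),0)$. Then $T(P'')=T(P')$. The mean of $P''$ has the constant type $(\bar\pi,\bar\pi t,0)$, at which $T=t$. With $\mathcal K$ the constants, $P''$ and its mean lie in a class with $\epsilon=0$. Lemma 9 gives $T(P'')=t$, and hence $T(P)=t$.

For general $P$, mix in a share $r\le1/2$ of never-takers with zero outcomes. The resulting $P_r$ has $\pi\le1-r$ and the same $\theta^*$, so $T(P_r)=t$. With $\mathcal K=\mathrm{span}(\Delta)$, the distribution $P$ and all the $P_r$ lie in one class with $\epsilon=0$. Moreover $\mathrm{TV}(P^n,P_r^n)\le nr$. Taking $r$ small gives $|T(P)-t|\le2R$ for every attainable $R$. Hence $T(P)=t$. $\blacksquare$

## B. Asymptotic Theory

**Proof of Theorem 4:** Write $\mathrm{Lip}$ for the Lipschitz constant on $\Theta$. For $P,P'\in\mathcal Q\cap\mathcal P$, Assumption 2(iii) gives

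$$
(G_P-G_{P'})(\theta_{P'})-(G_P-G_{P'})(\theta_P)\ge2\mu^2|\theta_P-\theta_{P'}|^2 .
$$

Hence $|\psi(\theta_P)-\psi(\theta_{P'})|\le\mathrm{Lip}(G_P-G_{P'})/(2\mu^2)$. Following McShane (1934), define

$$
\Psi(G)=\inf_{P'\in\mathcal Q\cap\mathcal P}\Big\{\psi(\theta_{P'})+\frac{\mathrm{Lip}(G-G_{P'})}{2\mu^2}\Big\},\qquad T(P)=\Psi(G_P).
$$

Then $T$ is an invariant estimand. By the Sobolev embedding $H^{p+1}(\Theta)\subset C^1(\Theta)$, any estimate $\hat G$ satisfies

$$
|\Psi(\hat G)-T(P)|\le\mathrm{Lip}(\hat G-G_P)/(2\mu^2)\le C\|\hat G-G_P\|_{H^{p+1}(\Theta)}. \tag{B.1}
$$

For bounded $g$, put $m_g=\mathbb E_P[g(V)\mid Z]$. Suppose $\hat I(g,h)$ is bilinear and estimates $\langle m_g,m_h\rangle$ with root mean squared error at most $r_n\|g\|_\infty\|h\|_\infty$. Take $\hat G(\theta)=\sum_j\hat I(\rho_j(\cdot,\theta),\rho_j(\cdot,\theta))$. For the two choices below, Leibniz's rule writes each derivative of $\hat G-G_P$ as a finite sum of such errors. By Fubini's theorem, the right side of (B.1) has root mean square at most $Cr_n$. By Markov's inequality, it remains to construct $\hat I$. Both constructions are standard, and we take $|g|,|h|\le1$.

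On $\mathcal Q(\hat f,\epsilon)$, put $\hat m_g=\int g\,(1+\hat f)\,dQ$ and

$$
\hat I(g,h)=\frac1n\sum_i\big[\hat m_g(Z_i)h(V_i)+\hat m_h(Z_i)g(V_i)\big]-\langle\hat m_g,\hat m_h\rangle .
$$

The bias is $-\langle\hat m_g-m_g,\hat m_h-m_h\rangle$, which is at most $\epsilon^2$ in absolute value. The variance is at most $C/n$, because $\|\hat m_g\|,\|\hat m_h\|\le2$.

On $\mathcal Q_s(\varrho)$ we have $\|m_g\|_{H^s}\le C$. Let $k$ be an orthonormal basis of the piecewise polynomials of degree $\lfloor s\rfloor$ on a regular grid with $K$ cells. The projection of $m_g$ onto this space has error at most $CK^{-s/d}$. Average $g(V)k(Z)$ over one half of the sample and $h(V)k(Z)$ over the other, and let $\hat I(g,h)$ be the inner product of the two averages.

The bias is at most $CK^{-2s/d}$. Each average has a covariance matrix with eigenvalues at most $C/n$, so the variance is at most $C(1/n+K/n^2)$. Taking $K$ of order $n^{2d/(4s+d)}$ completes the proof. $\blacksquare$

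**Proof of Proposition 8:** Since $\Gamma=\theta^*\Delta+u$ and $\langle\Delta,u\rangle=0$,

$$
\theta_{\mathcal K}-\theta^*=\frac{\langle\Pi\Delta,u\rangle}{\|\Pi\Delta\|^2}=-\frac{\langle\Pi^\perp\Delta,\Pi^\perp u\rangle}{\|\Pi\Delta\|^2}.
$$

This is at most $\epsilon_n\delta_n/\mu^2$ in absolute value.

The definition of a dictionary gives $|k(X)|\le B$ a.s. The means $a,b$ of $\hat a,\hat b$ satisfy $\mu\le|a|\le1$ and $|b|\le2L$. The map $(a,b)\mapsto a'b/|a|^2$ has bounded second derivatives near this set. Therefore, uniformly over dictionaries and distributions,

$$
\hat\theta-\theta_{\mathcal K}=\frac1n\sum_i\varphi_{\mathcal K,i}+O_P(1/n).
$$

The summands are uniformly bounded, with mean zero and variance at most $\sigma^2$. Any sequence of dictionaries and distributions thus has a subsequence along which $\sqrt n(\hat\theta-\theta_{\mathcal K})$ converges to a centered normal law with variance at most $\sigma^2$. For each $z'>z_\alpha$ and all large $n$, both probabilities $P^n\{\pm(\hat\theta-\theta_{\mathcal K})>z'\sigma/\sqrt n\}$ are then uniformly at most $\alpha$. Adding the bias bound proves the claim. $\blacksquare$

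## References

Ai, C. and X. Chen (2007): "Estimation of Possibly Misspecified Semiparametric Conditional Moment Restriction Models with Different Conditioning Variables," *Journal of Econometrics*, 141, 5–43.

Andrews, I., J. Chen and O. Tecchio (2025): "The Purpose of an Estimator Is What It Does: Misspecification, Estimands, and Over-Identification," arXiv:2508.13076.

Angrist, J. D. and G. W. Imbens (1995): "Two-Stage Least Squares Estimation of Average Causal Effects in Models with Variable Treatment Intensity," *Journal of the American Statistical Association*, 90, 431–442.

Argañaraz, F. and J. C. Escanciano (2024): "Machine Learning Debiasing with Conditional Moment Restrictions: An Application to LATE," arXiv preprint.

Armstrong, T. B. and M. Kolesár (2021): "Sensitivity Analysis Using Approximate Moment Condition Models," *Quantitative Economics*, 12, 77–108.

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023): "The Fundamental Limits of Structure-Agnostic Functional Estimation," arXiv:2305.04116.

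Bickel, P. J. and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

Birgé, L. and P. Massart (1995): "Estimation of Integral Functionals of a Density," *Annals of Statistics*, 23, 11–29.

Carr, T. (2026): "Estimating Local Average Treatment Effects Under Weak Monotonicity," arXiv:2612.20223.

Chen, J., D. L. Chen and G. Lewis (2020): "Mostly Harmless Machine Learning: Learning Optimal Instruments in Linear IV Models," arXiv:2011.06158.

Crump, R. K., V. J. Hotz, G. W. Imbens and O. A. Mitnik (2009): "Dealing with Limited Overlap in Estimation of Average Treatment Effects," *Biometrika*, 96, 187–199.

Donoho, D. L. (1994): "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238–270.

Goldwasser, S. and S. Micali (1984): "Probabilistic Encryption," *Journal of Computer and System Sciences*, 28, 270–299.

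Jin, J. and V. Syrgkanis (2025): "Sharp Structure-Agnostic Lower Bounds for General Linear Functional Estimation," arXiv:2512.17341.

Lee, S. (2018): "A Consistent Variance Estimator for 2SLS When Instruments Identify Different LATEs," *Journal of Business & Economic Statistics*, 36, 400–410.

McShane, E. J. (1934): "Extension of Range of Functions," *Bulletin of the American Mathematical Society*, 40, 837–842.

Robins, J. M. and Y. Ritov (1997): "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Sithole, L. (2026): "A Locally Robust Semiparametric Approach to Examiner IV Designs," working paper.

Słoczyński, T. (2020): "When Should We (Not) Interpret Linear IV Estimands as LATE?" arXiv:2011.06695.

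Yu, F. (2026): "Identification and Inference with Machine-Learned Instruments," arXiv:2607.17478.
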